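# A Short Proof of Shafer and Logan's Theorem on Hierarchical Evidence

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*Suppose independent items of evidence bear for and against the nodes of a finite tree of hypotheses and are not in total conflict. Shafer and Logan showed that the belief and plausibility which Dempster's rule gives to all the nodes can be found exactly in a linear number of arithmetic operations. This article derives their theorem from one elementary lemma about two random sets. The same lemma takes us up the tree, takes us back down, and yields the answers.*

## Introduction

Shafer and Logan [8] gave an exact linear-time algorithm for combining evidence for and against the nodes of a tree of hypotheses, a task for which Gordon and Shortliffe [2] had proposed an approximation. Since Dempster's rule is #P-complete in general [4], their theorem remains a basic tractability result; see Pinto Prieto and de Haan [6] for a recent use.

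The original derivation is long. It relies on inversion formulas for commonality functions, a theory of when a partition discerns an interaction, Barnett's technique [1], four lemmas about trees, and the division of one belief function by another. It ends in six subroutines, two of which Guan and Bell [3] later made unnecessary. The theorem can also be reached through the general theory of propagation in qualitative Markov trees [9, 11], once that theory has been developed.

In this article we give a direct proof that needs only independence and the formula for the probability of a union of two events. It rests on a symmetry. In a binary tree, a node is the union of its two daughters, and its complement is the union of its sister and its mother's complement. So one formula for a disjoint union serves in both directions. The pattern of computation is the familiar one of local propagation, and our contribution is its short justification.

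Section 1 fixes notation, and Section 2 states the theorem. Section 3 proves the lemma. Section 4 deduces the theorem and compares the proof with its predecessors. Section 5 gives two extensions, which the proof does not need.

## 1. Belief Functions and Random Sets

Let $\Theta$ be a finite set with $N\ge 2$ elements, and write $\bar X$ for the complement of $X\subseteq\Theta$. Two sets *meet* if their intersection is non-empty.

A *belief function* is a function $X\mapsto\Pr[T\subseteq X]$, where $T$ is a random non-empty subset of $\Theta$. (For the interpretation, see Shafer [7].) To combine several belief functions by *Dempster's rule*, we represent them by independent random sets, form the intersection $S$ of these sets, and condition on $S\ne\emptyset$. The result, called the *orthogonal sum*, exists when $\Pr[S\neq\emptyset]>0$. Its plausibility and belief functions are

$$\mathrm{Pl}(X)=\frac{\Pr[S\text{ meets }X]}{\Pr[S\ne\emptyset]},\qquad \mathrm{Bel}(X)=1-\mathrm{Pl}(\bar X).\tag{1}$$

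We postpone the conditioning to the end, so from now on a random set is allowed to be empty. The *profile* of a random set $T$ at $X$ is the triple

$$[T]_X=\bigl(\Pr[T\text{ meets }X],\ \Pr[T\text{ meets }\bar X],\ \Pr[T\text{ meets both}]\bigr).$$

For a triple $t=(a,b,c)$ we write $\bar t=(b,a,c)$. Thus $[T]_{\bar X}=\overline{[T]_X}$.

If $[S]_X=(a,b,c)$, then $\Pr[S\ne\emptyset]=a+b-c$, and so

$$\mathrm{Pl}(X)=\frac{a}{a+b-c},\qquad \mathrm{Pl}(\bar X)=\frac{b}{a+b-c}.\tag{2}$$

It is therefore enough to compute profiles of $S$.

## 2. Shafer and Logan's Theorem

Consider a tree whose nodes are non-empty subsets of $\Theta$. The top node is $\Theta$, the terminal nodes are the singletons, and each nonterminal node is the disjoint union of its two or more daughters. Let $\mathscr A$ be the set of nodes other than $\Theta$. For a nonterminal node $A$, let $\mathscr P_A$ be the partition of $\Theta$ whose blocks are the daughters of $A$ and, if $A\ne\Theta$, the set $\bar A$.

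For each $A\in\mathscr A$ we are given a *dichotomous* belief function. Its random set $S_A$ equals $A$, $\bar A$, or $\Theta$, with probabilities $p_A$, $q_A$, and $1-p_A-q_A$. (This is the form obtained by combining a simple support function for $A$ with one against $A$.) We take the $S_A$ to be independent and put

$$S=\bigcap\{S_A\mid A\in\mathscr A\}.$$

**Theorem 2.1** (Shafer and Logan). *Suppose the orthogonal sum* $\mathrm{Bel}$ *of these dichotomous belief functions exists.*

(i) *The values of* $\mathrm{Bel}$ *and* $\mathrm{Pl}$ *at all nodes and their complements can be computed exactly from the $p_A$ and $q_A$ in fewer than $60N$ arithmetic operations altogether.*

(ii) *Once this is done, if $A$ is a nonterminal node with $k$ daughters and $X$ is a union of blocks of $\mathscr P_A$, then* $\mathrm{Bel}(X)$ *and* $\mathrm{Pl}(X)$ *can be computed in $O(k)$ further operations.*

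Part (i) is the result of [8, Section 4], with an explicit constant. Part (ii) corresponds to comment (5) in Section 4.5 there. Shafer and Logan assume that every $p_A$ and $q_A$ is less than one. This gives each element of $\Theta$ a positive probability of lying in $S$, so it implies our hypothesis.

## 3. The Interaction of Two Random Sets

Let us say that a random set *respects* $Z$ if each of its values either contains $Z$ or is disjoint from $Z$. A random set that respects $Z$ respects every subset of $Z$. An intersection of random sets that respect $Z$ also respects $Z$.

We use two products of triples:

$$\begin{aligned}
(a,b,c)\cdot(a',b',c')&=(aa',\ bb',\ cc'),\\
(a,b,c)*(a',b',c')&=(ab'+ba'-cc',\ \ bb',\ \ cb'+bc'-cc').
\end{aligned}$$

**Lemma 3.1.** *Let $X$ and $Y$ be disjoint non-empty subsets of $\Theta$, and let $Z=\overline{X\cup Y}$. Let $T$ and $U$ be independent random sets such that $T$ respects $\bar X$ and $U$ respects $\bar Y$.*

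(a) *If $Z=\emptyset$, then $[T\cap U]_X=[T]_X\cdot[U]_X$.*

(b) *If $Z\ne\emptyset$, then $T\cap U$ respects $Z$, and $[T\cap U]_{X\cup Y}=[T]_X*[U]_Y$.*

**Proof.** Write $[T]_X=(a,b,c)$ and $[U]_Y=(a',b',c')$. Let $E$ and $F$ be the events that $T$ meets $X$ and $\bar X$, respectively. Let $E'$ and $F'$ be the events that $U$ meets $Y$ and $\bar Y$. We denote intersection of events by juxtaposition.

The set $T$ contains $\bar X=Y\cup Z$ when $F$ occurs and is disjoint from it otherwise. Likewise $U$ contains $\bar Y=X\cup Z$ when $F'$ occurs and is disjoint from it otherwise. Hence

$$\{T\cap U\text{ meets }X\}=EF',\qquad \{T\cap U\text{ meets }Y\}=FE'.$$

By independence, these two events have probabilities $ab'$ and $ba'$, and their intersection has probability $cc'$. This proves (a), since in that case $Y=\bar X$ and $[U]_X=(b',a',c')$.

In case (b), both $T$ and $U$ respect $Z$, and so $T\cap U$ does. The event that $T\cap U$ meets $X\cup Y$ is $EF'\cup FE'$, of probability $ab'+ba'-cc'$. The event that it meets $Z$ is $FF'$, of probability $bb'$. The event that it meets both is $EFF'\cup FE'F'$, of probability $cb'+bc'-cc'$. □

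## 4. Computing the Orthogonal Sum

We prove Theorem 2.1 in Sections 4.1–4.3. We then work an example and compare the proof with earlier ones.

### 4.1. Preparing the tree

If a node has more than two daughters, group two of them under a new node $A$ with $p_A=q_A=0$. Since $S_A=\Theta$, this does not change $S$. After fewer than $N$ such insertions the tree is binary. Then $\mathscr A$ has $2N-2$ nodes, of which $N-2$ are nonterminal.

For $A\in\mathscr A$, divide the evidence into the part at or below $A$ and the remainder:

$$D_A=\bigcap\{S_B\mid B\in\mathscr A,\ B\subseteq A\},\qquad O_A=\bigcap\{S_B\mid B\in\mathscr A,\ B\not\subseteq A\}.$$

Each $S_B$ respects both $B$ and $\bar B$. If $B\subseteq A$, then $\bar A\subseteq\bar B$. If $B\not\subseteq A$, then $A\subseteq B$ or $A\subseteq\bar B$, because two nodes are nested or disjoint. Therefore

$$D_A\text{ respects }\bar A,\qquad O_A\text{ respects }A.\tag{3}$$

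We shall compute $d_A=[D_A]_A$ and $o_A=[O_A]_{\bar A}$ from the triples

$$e_A=[S_A]_A=(1-q_A,\ 1-p_A,\ 1-p_A-q_A).$$

### 4.2. The recursion

In each intersection below, the sets being intersected are built from disjoint collections of the $S_B$, so they are independent. The other hypotheses of Lemma 3.1 come from (3) and from the fact that $S_A$ respects both $A$ and $\bar A$.

*Going up.* If $A$ is terminal, then $d_A=e_A$. If $A\in\mathscr A$ has daughters $B$ and $C$, then $A=B\cup C$ and $D_A=(D_B\cap D_C)\cap S_A$. Part (b) of the lemma, followed by part (a), gives

$$d_A=(d_B*d_C)\cdot e_A.\tag{4}$$

*Going down.* Let $B$ have mother $A$ and sister $C$. If $A=\Theta$, then $\bar B=C$ and $O_B=D_C$, so $o_B=d_C$. Otherwise $\bar B=\bar A\cup C$ and $O_B=(O_A\cap S_A)\cap D_C$. Part (a), followed by part (b), gives

$$o_B=(o_A\cdot\bar e_A)*d_C.\tag{5}$$

*Reading off the answers.* For every $A\in\mathscr A$ we have $S=D_A\cap O_A$. Part (a) gives

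$$[S]_A=d_A\cdot\bar o_A.\tag{6}$$

Formulas (2) and (1) turn this profile into the plausibilities and degrees of belief of $A$ and $\bar A$. The only divisions are by $\Pr[S\ne\emptyset]$, which is positive by hypothesis.

### 4.3. Complexity analysis

The product $\cdot$ takes 3 operations, and the product $*$ takes 10. Each node of $\mathscr A$ needs 3 operations for $e_A$, at most 10 for the $*$ in (5), and 9 for (6), (2), and (1). Each nonterminal node of $\mathscr A$ also needs 13 for (4) and 3 for $o_A\cdot\bar e_A$. The total is at most

$$22(2N-2)+16(N-2)<60N.$$

This proves (i).

For (ii), let $A$ be a nonterminal node of the original tree, and take $\mathscr P_A$ in that tree. For each block $P$ define

$$T_P=\begin{cases}D_P&\text{if $P$ is a daughter of $A$},\\ O_A\cap S_A&\text{if }P=\bar A.\end{cases}\tag{7}$$

These sets are independent. Their intersection is $S$, since inserted nodes contribute only $\Theta$. Each $T_P$ respects $\bar P$, and its profile $t_P=[T_P]_P$ has already been computed as $d_P$ or $o_A\cdot\bar e_A$.

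We may assume that $X$ is neither $\emptyset$ nor $\Theta$. By repeated use of Lemma 3.1(b), the intersection of the $T_P$ with $P\subseteq X$ respects $\bar X$, and its profile $u$ at $X$ is the $*$-product of the corresponding $t_P$. In the same way, the intersection of the remaining $T_P$ respects $X$, and we obtain its profile $v$ at $\bar X$. By Lemma 3.1(a), $[S]_X=u\cdot\bar v$. This takes $O(k)$ operations, and the proof of Theorem 2.1 is complete. □

### 4.4. An example

Let $\Theta=\{f,g,h\}$, with terminal nodes $F$, $G$, $H$ and one intermediate node $I=\{f,g\}$. Use the evidence from [8, Section 2]: $p_I=0.8$, $q_F=q_G=0.99$, and all other inputs zero. Then $d_F=d_G=(0.01,1,0.01)$, and (4) gives

$$d_I=(0.0199,\ 1,\ 0.0199)\cdot(1,\ 0.2,\ 0.2)=(0.0199,\ 0.2,\ 0.00398).$$

Since $d_H=(1,1,1)$ and $o_H=d_I$, formula (6) gives $[S]_H=(0.2,\ 0.0199,\ 0.00398)$. Hence $\mathrm{Bel}(H)=1-0.0199/0.21592\approx0.91$, in agreement with [8].

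### 4.5. Comparison with earlier derivations

Several ingredients are borrowed. Observation (3) appears in Shafer and Logan's proofs of their Lemmas 3.1 and 3.2, and (6) is the counterpart of their formula (28). A profile lists the unnormalized commonality numbers of a coarsening to $\{X,\bar X\}$, so Lemma 3.1(a) is a form of the usual product rule for commonalities. Local propagation comes from Pearl [5]. Sending a message each way along every edge, without dividing belief functions, is the scheme of Shafer, Shenoy, and Mellouli [9, 11], and (4)–(6) can be read as an explicit instance of it. Making a tree binary to save work is the idea behind Shenoy's binary join trees [10].

The difference lies in how much must be proved. Shafer and Logan treat all the daughters of a node at once. They therefore need inversion formulas and Barnett's evaluation of an exponentially long alternating sum, as well as the discernment lemmas that justify working locally. They then need a separate argument for the way down. Guan and Bell [3] simplify that last stage; according to their abstract, on which our comparison relies, they modify the algorithm so as to dispense with Subroutines 4 and 6. In the present proof there are no sums over subsets, and the way down is the way up applied to complements.

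The Markov-tree route [9, 11] covers far more than diagnostic trees. It proves combination and projection theorems for qualitatively conditionally independent partitions, and deduces a propagation theorem from them. To obtain Theorem 2.1, one must then construct a Markov tree of partitions from the diagnostic tree, verify the Markov property, and arrange local computations whose cost is not exponential in the number of daughters. Here Lemma 3.1 establishes the validity of the local step and its formula at the same time, and (3) is the only structural property to be checked.

## 5. Generalizations

*Arbitrary subsets.* Shafer and Logan note that their method does not reach every subset of $\Theta$. Under the hypothesis of Theorem 2.1, the standard device of conditioning lets us handle any one subset $X$ in $O(N)$ operations.

For each terminal node $A$ outside $X$, replace $S_A$ by $S_A\cap\bar A$. This replaces $e_A$ by $(0,1-p_A,0)$ and $S$ by $S\cap X$. The new sets are still independent, and each still respects its node and that node's complement. Nothing else about the $S_A$ was used to derive (4)–(6). Running the recursion again therefore gives a profile $(a,b,c)$ of $S\cap X$, and $a+b-c=\Pr[S\text{ meets }X]$. Now (1) gives $\mathrm{Pl}(X)$. The same calculation for $\bar X$ gives $\mathrm{Bel}(X)$.

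*Evidence bearing on several daughters.* Lemma 3.1 also covers the first extension described in [8, Section 5]. Work in the original tree. Suppose each nonterminal node $A$, including $\Theta$, carries a further independent random set $R_A$, given by a list of $m_A$ non-empty unions of blocks of $\mathscr P_A$ and their probabilities. Suppose also that the orthogonal sum of all the evidence exists.

Include $R_B$ in the intersection $D_A$ when $B\subseteq A$, and in $O_A$ otherwise. Then (3) still holds, because $\bar A$ in the first case, and $A$ in the second, lies within a block of $\mathscr P_B$. Hence (6) still holds. With $T_P$ as in (7), it remains to find, for each $Q\in\mathscr P_A$, the profile at $\bar Q$ of

$$R_A\cap\bigcap\{T_P\mid P\in\mathscr P_A,\ P\neq Q\}.$$

Indeed, when $Q=\bar A$, multiplying this profile by $e_A$ gives $d_A$. When $Q$ is a daughter of $A$, the profile is $o_Q$.

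Fix a value $W$ of $R_A$. Intersecting with $W$ amounts to intersecting with $\bar P$ for every block $P$ outside $W$. By Lemma 3.1, the conditional profile is found in three steps:

1. For each $P\ne Q$ outside $W$, replace $t_P$ by $t_P\cdot(0,1,0)$.
2. Form the $*$-product of the $t_P$ over all $P\ne Q$.
3. If $Q$ is outside $W$, multiply the result entrywise by $(1,0,0)$.

Averaging over $W$ gives the required profile. If $A$ has $k_A$ daughters, one pass up and one pass down thus give the beliefs and plausibilities of all nodes in $O(\sum_A m_Ak_A^2)$ operations. This is linear in $N$ when the $k_A$ are bounded.
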